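\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{Admissibility-Preserving Tracking Without Margins for Block Strict-Feedback Systems Under a Pointwise Contact Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies exponential tracking for known block strict-feedback systems whose states and input must stay inside open, moving boxes. The recent admissibility-preserving control theorem of Kumar \emph{et al.} needs smooth bounds, a limit on the contraction rate of the actuator set, and margins between the bounds and the motion that tracks the reference exactly. We allow that motion to touch the bounds or slide along them, and we require of the bounds only a known modulus of continuity. The margins are replaced by a pointwise condition: the inward normals of the touched faces, pulled back to the output space with alternating signs, lie in an open half-space. Under this condition, a causal law that differentiates no bound keeps every constraint strictly and attains any prescribed exponential rate from an explicit open set of initial states. If the envelope widths are bounded below, one switch extends this to every initial state certified by the earlier theorem. The condition is sharp for all single-input plants of the class and for multi-input plants with constant coefficients: once it fails, the bounds can be continued so that no admissible input attains large rates. For these plants and a reference known in advance, we also determine, up to strictness of the inequalities, the initial states that can be served without preview of the bounds when the initial margins are positive.
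\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ reference} that makes full use of a plant runs against its limits. It holds a state at its largest permitted value, or it grazes an envelope that is moving toward it. Barrier Lyapunov designs \cite{tee09,tee11} exclude such references. They place the reference strictly inside the constraint set, and they differentiate moving bounds along the backstepping recursion. The transformation in \cite{zhao19} avoids the feasibility conditions on the virtual controls, but it gives an ultimately bounded error.

Funnel and prescribed-performance designs resolve a conflict between tracking and hard limits by relaxing the tracking specification \cite{berger24,mehdifar25,ni26}. Control barrier functions \cite{xiao22} and reference governors \cite{garone17} modify a nominal input or command. For a class of linear plants with constant input and output boxes, the feasibility of a barrier-based governor was recently characterized in \cite{yoon26}. These works do not determine when the error can converge to zero while the reference keeps meeting moving bounds on several states.

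Closer to our question, nonovershooting control \cite{krstic06} makes the output of a strict-feedback system approach its reference from one side. This amounts to permanent contact with one fixed face of the output constraint. Prescribed-time safety filters \cite{abel24} let the output reach such a face at a given time. In optimal control, trajectories are moved into a constraint set under inward-pointing conditions of first order \cite{soner86} or higher order \cite{colombo22}. The first-order condition is not available here, because the input does not act directly on most of the constrained states.

Kumar, Gopikannan, Kumar, and Sinha \cite{kumar26} treat moving, asymmetric, open boxes on all states and on the input by Admissibility-Preserving Control (APC). Their main result \cite[Th.~4]{kumar26} gives exponential tracking from a compatible Lyapunov sublevel set. It assumes a uniform margin between the reference and the output envelope, a relative margin for each virtual control, and an input confined to one compact subset of all the actuator sets. It also uses up to $n+1$ derivatives of the envelopes, and it limits the rate at which the actuator set contracts.

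Two questions remain. First, \cite[Remark~3]{kumar26} argues that the condition on the virtual controls cannot be dropped, since exact tracking determines every state. That argument only places the zero-error motion in the \emph{closed} boxes, and it leaves open whether any margin is needed. Second, it is not clear how much regularity of the bounds is needed once the margins are gone. Faster convergence does not answer these questions. At a contact, zero error violates the open constraint, so the error must decay while pointing inward at every touched face, and these faces change with time. Our contributions are as follows.

\begin{itemize}
\item We introduce \emph{contact compatibility}, a pointwise condition in the output space that admits zero margins in every state block and in the input. It holds trivially whenever no face is touched.
\item For a known plant and contact-compatible bounds with a known modulus of continuity, we give a causal law with two scalar auxiliary states. From an explicit open set of initial states, it keeps all constraints strictly and attains any prescribed exponential rate with a bounded input rate (Theorem~\ref{thm:main}).
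\item If the envelope widths are bounded below, every initial state of \cite[Th.~4]{kumar26} is covered. The bounds then need to follow the hypotheses of that theorem only on a finite initial interval (Corollary~\ref{cor:apc}).
\item For single-input plants, and for multi-input plants with constant coefficients, no weaker condition on the current margins can guarantee every rate (Proposition~\ref{prop:sharp}). For these plants, a known reference, and positive initial margins, a finite-horizon reachability problem describes the initial states that can be served without preview of the bounds, up to strictness of its inequalities (Proposition~\ref{prop:domain}).
\end{itemize}

Several ingredients are classical. The half-space requirement has the form of the Mangasarian--Fromovitz qualification \cite{mf67}, and the alternating signs are those of multiply monotone functions \cite{williamson56}. Scaling the error derivatives by powers of a varying gain comes from dynamic high-gain and prescribed-time designs \cite{praly03,song17}. To our knowledge, the resulting contact condition, the law that realizes it, and its sharpness are new.

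\section{Problem Formulation}
We write $\nrm{\cdot}$ for the Euclidean norm and $\sat$ for the projection of $\mathbb{R}$ onto $[0,1]$. A \emph{modulus} is a continuous, concave, strictly increasing, unbounded function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. By concavity, $\omega(h)/h$ is nonincreasing and $\omega(ah)\leq(1+a)\omega(h)$ for $a\geq0$.

As in \cite{kumar26}, consider
\begin{equation}\label{eq:plant}
\dot x_i=f_i(\bar x_i)+G_i(\bar x_i)x_{i+1},\quad i=1,\ldots,n,\qquad x_{n+1}\coloneqq u,\qquad y=x_1,
\end{equation}
where $x_i\in\mathbb{R}^m$ and $\bar x_i=(x_1,\ldots,x_i)$. The constraints are
\begin{equation}\label{eq:sets}
x_i(t)\in\mathbb{X}_i(t)\coloneqq\{x\in\mathbb{R}^m\mid \underline x_i(t)<x<\overline x_i(t)\},\qquad i=1,\ldots,n+1,
\end{equation}
with componentwise inequalities. The last box is the actuator set, whose bounds are also written $u_{\min}$ and $u_{\max}$. Put $\bx=(x_1,\ldots,x_{n+1})$. A \emph{motion} is a bounded solution $\bx(\cdot)$ of \eqref{eq:plant} on $[0,\infty)$ with Lipschitz $u$. It is \emph{admissible} if \eqref{eq:sets} holds for all $t\geq0$.

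We design the input rate $\nu=\dot u$. In \cite{kumar26}, where $u_{\min}<0<u_{\max}$, the input is generated by the admissibility-preserving input realization (APIR)
\begin{equation}\label{eq:apir}
\dot u=\mathcal{G}(u,t)u_c-p_1p_2u,\qquad \mathcal{G}=p_1\diag\bigl(1-(u_l/b_l)^{\gamma}\bigr).
\end{equation}
Here $p_1,p_2>0$, $\gamma$ is a positive even integer, and $b_l$ equals $u_{\max,l}$ if $u_l>0$ and $u_{\min,l}$ otherwise. Along an admissible motion $\mathcal{G}$ is invertible, and the command $u_c=\mathcal{G}^{-1}(\nu+p_1p_2u)$ produces the rate $\nu$.

\begin{assumption}[Model]\label{ass:model}
The maps $f_i$ and $G_i$ are known and smooth, and each $G_i$ is invertible everywhere.
\end{assumption}

Let $\Gamma_0=I$ and $\Gamma_k=G_1\cdots G_k$. Repeated differentiation of $y$ gives smooth maps $\phi_k$, with $\phi_0=0$, such that
\begin{equation}\label{eq:flat}
y^{(k)}=\phi_k(\bar x_k)+\Gamma_k(\bar x_k)x_{k+1}\quad(0\leq k\leq n),\qquad y^{(n+1)}=\phi_{n+1}(\bx)+\Gamma_n(\bar x_n)\nu .
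\end{equation}
Solving recursively gives $x_{k+1}=\Psi_k(y,\ldots,y^{(k)})$, where $\Psi_k$ is smooth and is affine in its last argument with coefficient $\Gamma_k^{-1}$. In particular, $\bx\mapsto(y,\ldots,y^{(n)})$ is a global diffeomorphism.

\begin{assumption}[Reference]\label{ass:ref}
The reference $y_d$ has a Lipschitz $n$th derivative, and $\nrm{y_d^{(k)}}\leq\bar Y$ for $0\leq k\leq n+1$ with a known $\bar Y$. The current values of these derivatives are available.
\end{assumption}

Let $e=y-y_d$. By \eqref{eq:flat}, the errors $e,\ldots,e^{(n)}$ are known functions of $\bx$ and $t$. The \emph{zero-error motion} $\bx^*$ is given by $x^*_{k+1}=\Psi_k(y_d,\ldots,y_d^{(k)})$, and $\nu^*$ denotes its input rate.

We index the $2m(n+1)$ faces of the boxes by $j$. A face of $\mathbb{X}_{k+1}$ has \emph{order} $k_j=k$ and an inward unit normal $\mathbf{n}_j\in\mathbb{R}^m$. Its signed distance $D_j(\bx,t)$ is $x_{k+1,l}-\underline x_{k+1,l}(t)$ for a lower face and $\overline x_{k+1,l}(t)-x_{k+1,l}$ for an upper face. Thus \eqref{eq:sets} says that every $D_j$ is positive. The \emph{margin} of face $j$ is
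\[
d_j(t)\coloneqq D_j(\bx^*(t),t).
\]
For a given reference, specifying the bounds is the same as specifying the margins.

\begin{assumption}[Moving bounds]\label{ass:bounds}
The current bounds are available, and there is a known modulus $\omega_0$ such that $\abs{d_j(t)-d_j(t')}\leq\omega_0(\abs{t-t'})$ for all $j$, $t$, and $t'$.
\end{assumption}

Since $\bx^*$ is Lipschitz, this only asks for uniformly continuous bounds with a known modulus. They may be nowhere differentiable, and their widths may tend to zero.

\begin{problem}[Tracking without margins]\label{prob}
Given $\vartheta>0$, find a causal law and a set of initial states from which the closed-loop solution is an admissible motion with $e(t)=O(\ee^{-\vartheta t})$.
\end{problem}

\section{The Margin-Free APC Framework}
We first state the contact condition and extract an inward direction from it. We then build a law that makes the error decay along this direction, prove the closed-loop guarantees, and examine their sharpness. Assumptions~\ref{ass:model}--\ref{ass:bounds} hold throughout, unless stated otherwise.

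\subsection{Contact Compatibility under Moving Bounds}
For an error $\theta\ee^{-t/\ell}$ with small $\ell$, the $k$th derivative has direction $(-1)^k\theta$ and dominates all lower derivatives. It therefore displaces $x_{k+1}$ in the direction $(-1)^k\Gamma_k^{-1}\theta$. This leads us to attach to each face the vector
\begin{equation}\label{eq:g}
g_j(t)\coloneqq(-1)^{k_j}\,\Gamma_{k_j}\bigl(\bar x^*_{k_j}(t)\bigr)^{-\top}\mathbf{n}_j\in\mathbb{R}^m .
\end{equation}

\begin{lemma}\label{lem:exp}
There is $C\geq1$, depending only on the plant and on $\bar Y$, such that each $g_j$ is $C$-Lipschitz with $C^{-1}\leq\nrm{g_j}\leq C$, and
\begin{equation}\label{eq:exp}
\Bigl|D_j(\bx,t)-d_j(t)-(-1)^{k_j}g_j(t)^{\top}e^{(k_j)}\Bigr|\leq C\sum_{k<k_j}\nrm{e^{(k)}}
\end{equation}
whenever $\max_{k\leq n}\nrm{e^{(k)}}\leq1$. If all $f_i$ and $G_i$ are constant, the left side of \eqref{eq:exp} is zero for every $\bx$.
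\end{lemma}

\begin{proof}
The vector $g_j$ is a smooth nonvanishing function of $(y_d,\ldots,y_d^{(n)})$, which is bounded and Lipschitz. This gives the first claims. For $k=k_j$,
\[
D_j-d_j=\mathbf{n}_j^{\top}\bigl[\Psi_k(y,\ldots,y^{(k)})-\Psi_k(y_d,\ldots,y_d^{(k)})\bigr].
\]
Change the last argument first. Since $\Psi_k$ is affine in it, this contributes exactly $(-1)^kg_j^{\top}e^{(k)}$. Changing the other arguments contributes at most the right side of \eqref{eq:exp}, because $\Psi_k$ is Lipschitz on bounded sets. With constant coefficients, $\Psi_k$ depends only on its last argument.
\end{proof}

We call the bounds \emph{contact-compatible at time $t$} if
\begin{itemize}
\item[(C1)] $d_j(t)\geq0$ for every face $j$, and
\item[(C2)] some $\theta\in\mathbb{R}^m$ satisfies $g_j(t)^{\top}\theta>0$ for every face $j$ with $d_j(t)=0$.
\end{itemize}
They are \emph{contact-compatible} if this holds at each $t\geq0$. No uniformity in $t$ is required.

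\begin{remark}\label{rem:cases}
Condition (C2) holds if the vectors $g_j$ of the touched faces are linearly independent. This covers every contact with a single nonempty box, including its corners. For $m=1$ and $G_i>0$, the faces form two classes. One consists of the lower faces of the odd-numbered boxes and the upper faces of the even-numbered boxes, and the other consists of the remaining faces. Then (C2) says that the two classes are not touched at the same time.
\end{remark}

To select an inward direction, define
\begin{equation}\label{eq:qp}
F_t(\theta)\coloneqq\min_j\{d_j(t)+g_j(t)^{\top}\theta\}-\nrm{\theta}^2,\qquad r(t)\coloneqq\max_{\theta}F_t(\theta),\qquad c(t)\coloneqq\arg\max_{\theta}F_t(\theta).
\end{equation}
This is a strongly concave maximization in $m$ variables, so $c(t)$ exists and is unique. Put $\omega_1(h)=\omega_0(h)+C^2h$ and $\omega=\omega_1+\sqrt{\omega_1}$. Then $\omega$ is a modulus with $\omega(h)\geq h$.

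\begin{lemma}\label{lem:dir}
Both $r$ and $c$ have modulus of continuity $\omega$, and
\begin{equation}\label{eq:depth}
\nrm{c(t)}\leq C,\qquad d_j(t)+g_j(t)^{\top}c(t)\geq r(t)\quad\text{for every }j.
\end{equation}
If (C1) holds at $t$, then (C2) holds at $t$ if and only if $r(t)>0$.
\end{lemma}

\begin{proof}
The minimum in \eqref{eq:qp} is $C$-Lipschitz in $\theta$, so $F_t(c)\geq F_t(0)$ gives $\nrm{c}^2\leq C\nrm{c}$. The second inequality in \eqref{eq:depth} follows from the definition of $r$.

On the ball $\nrm{\theta}\leq C$ we have $\abs{F_t-F_{t'}}\leq\omega_1(\abs{t-t'})$, and hence $r$ has modulus $\omega_1$. Strong concavity gives $F_t(c(t))\geq F_t(c(t'))+\nrm{c(t)-c(t')}^2$. Adding the same inequality with $t$ and $t'$ exchanged yields $\nrm{c(t)-c(t')}^2\leq\omega_1(\abs{t-t'})$.

If (C1) holds and $\theta$ satisfies (C2), then $F_t(a\theta)>0$ for small $a>0$. Conversely, if $r(t)>0$, then $\theta=c(t)$ satisfies (C2) by \eqref{eq:depth}.
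\end{proof}

\subsection{Inward-Biased Law for State-Constrained Tracking}
The direction $c$ moves, and the depth $r$ may become arbitrarily small. The time constant $\ell$ of the error must therefore shrink with $r$, but slowly enough to preserve the alternating signs. For parameters $\epsilon,\rho_0,\sigma_0>0$, define
\begin{align}
\dot h&=-\sat\Bigl(3-\frac{r}{\omega(h)}\Bigr), & h(0)&=h_0\coloneqq\omega^{-1}(\rho_0),\label{eq:h}\\
\ell&\coloneqq\int_0^{h}\omega^{-1}\bigl(\epsilon\,\omega(a)\bigr)\,da, & \ell_0&\coloneqq\ell(0),\label{eq:ell}\\
\dot s&=-s/\ell, & s(0)&=s_0\coloneqq\sigma_0\ell_0^{\,n+1}.\label{eq:s}
\end{align}
The control law is
\begin{equation}\label{eq:law}
\nu=\Gamma_n^{-1}\Bigl[y_d^{(n+1)}-\phi_{n+1}(\bx)-\sum_{k=0}^{n}\binom{n+1}{k}\Bigl(\frac{2}{\ell}\Bigr)^{n+1-k}e^{(k)}+\frac{s}{\ell^{\,n+1}}\,c\Bigr].
\end{equation}
The last term is a decaying bias in the inward direction. Neither $c$ nor any bound is differentiated. We write $\rho=\omega(h)$ and $\tau(t)=\int_0^t dt'/\ell(t')$.

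\begin{lemma}\label{lem:scale}
Let the bounds be contact-compatible, $\epsilon\leq1$, and $\rho_0\leq\min\{1,r(0)/2\}$. Then $h$ and $\ell$ are positive and nonincreasing on $[0,\infty)$, and
\begin{equation}\label{eq:scale1}
\min\Bigl\{\rho_0,\tfrac13\min_{[0,t]}r\Bigr\}\leq\rho(t)\leq r(t),\qquad \ell\leq\epsilon h^2\leq\epsilon\rho\leq\epsilon,\qquad\abs{\dot\ell}\leq\epsilon\rho .
\end{equation}
Moreover, for $t'\leq t$ and $a=\tau(t)-\tau(t')$,
\begin{equation}\label{eq:scale2}
\rho(t')\leq\ee^{\epsilon a}\rho(t),\qquad\nrm{c(t')-c(t)}\leq(1+a\ee^{\epsilon a})\,\epsilon\rho(t).
\end{equation}
\end{lemma}

\begin{proof}
The right side of \eqref{eq:h} is locally Lipschitz in $h>0$, lies in $[-1,0]$, and vanishes when $3\rho\leq r$. Since $r$ is continuous and positive, this gives the lower bound on $\rho$ and global existence. Also $h\leq\rho\leq\rho_0\leq1$.

To prove $\rho\leq r$, suppose that $r(t)<2\rho(t)$. Let $t'<t$ be the last time with $r(t')\geq2\rho(t')$, which exists because $r(0)\geq2\rho_0$. On $(t',t]$ we have $\dot h=-1$, so $t-t'<h(t')$. Hence
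\[
r(t)\geq2\rho(t')-\omega(h(t'))=\rho(t')\geq\rho(t).
\]

The integrand $\chi(h)=\omega^{-1}(\epsilon\omega(h))$ in \eqref{eq:ell} is increasing. It satisfies $\chi(h)\leq\epsilon h$, because $\omega(\epsilon h)\geq\epsilon\omega(h)$. Therefore $\ell\leq h\chi(h)\leq\epsilon h^2$ and $\abs{\dot\ell}\leq\chi(h)\leq\epsilon\rho$, which completes \eqref{eq:scale1}. We also obtain $\omega(\ell)\leq\omega(\chi(h))=\epsilon\rho$.

In the time $\tau$, we have $\abs{d\ln h/d\tau}\leq\ell/h\leq\epsilon$ and $\abs{d\ln\ell/d\tau}=\abs{\dot\ell}\leq\epsilon$. The first bound gives $\rho(t')/\rho(t)\leq h(t')/h(t)\leq\ee^{\epsilon a}$. The second gives $t-t'\leq a\ee^{\epsilon a}\ell(t)$, and so
\[
\nrm{c(t')-c(t)}\leq\omega\bigl(a\ee^{\epsilon a}\ell(t)\bigr)\leq(1+a\ee^{\epsilon a})\,\omega(\ell(t))\leq(1+a\ee^{\epsilon a})\,\epsilon\rho(t).\qedhere
\]
\end{proof}

We now introduce the normalized errors $\theta_k\coloneqq(-\ell)^ke^{(k)}/s$ for $0\leq k\leq n+1$. By \eqref{eq:flat}, \eqref{eq:s}, and \eqref{eq:law},
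\begin{equation}\label{eq:theta}
\frac{d\theta_k}{d\tau}=(1+k\dot\ell)\theta_k-\theta_{k+1}\quad(0\leq k\leq n),\qquad\sum_{k=0}^{n+1}\binom{n+1}{k}2^{n+1-k}(-1)^k\theta_k=c .
\end{equation}
Let $\Theta=(\theta_0,\ldots,\theta_n)$, with the norm $\abs{\Theta}=\max_k\nrm{\theta_k}$. Eliminating $\theta_{n+1}$ gives
\begin{equation}\label{eq:Theta}
\frac{d\Theta}{d\tau}=A\Theta+Bc+\dot\ell\,N\Theta,\qquad N=\diag(0,I,\ldots,nI),
\end{equation}
where $A$ and $B$ are constant and $\abs{Bc}=\nrm{c}$.

When $\dot\ell=0$ and $c=0$, \eqref{eq:theta} gives $\theta_k=(1-d/d\tau)^k\theta_0$ and $(1+d/d\tau)^{n+1}\theta_0=0$. Hence every eigenvalue of $A$ equals $-1$, and there is $K\geq1$, depending only on $n$, such that $\abs{\ee^{A\tau}}\leq K\ee^{-\tau/2}$ in the induced norm. The coefficients in the sum in \eqref{eq:theta} add up to $(2-1)^{n+1}=1$. Therefore
\begin{equation}\label{eq:equil}
A\mathbf{c}+Bc=0,\qquad\mathbf{c}\coloneqq(c,\ldots,c).
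\end{equation}
Thus the closed loop acts as a stable filter that drives every $\theta_k$ toward the same vector $c$.

\subsection{Closed-Loop Guarantees}

\begin{theorem}[Exponential admissibility-preserving tracking without margins]\label{thm:main}
Let Assumptions~\ref{ass:model}--\ref{ass:bounds} hold, let the bounds be contact-compatible, and let $\vartheta>0$. Put $R=10CK$, and apply \eqref{eq:h}--\eqref{eq:law} with positive parameters satisfying
\begin{equation}\label{eq:par}
\epsilon\leq\min\Bigl\{\frac{1}{320\,nC^2K^2},\frac{1}{2\vartheta}\Bigr\},\qquad\rho_0\leq\min\Bigl\{1,\frac{r(0)}{2}\Bigr\},\qquad\sigma_0\leq\frac{\rho_0}{2(n+1)CR}.
\end{equation}
Suppose that the initial state satisfies one of the following conditions:
\begin{itemize}
\item[(I1)] $\abs{\Theta(0)-\mathbf{c}(0)}<\rho_0/(4CK)$;
\item[(I2)] $\min_jd_j(0)\geq2\rho_0$ and $\max_{k\leq n}\nrm{e^{(k)}(0)}\leq s_0$.
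\end{itemize}
Then the closed-loop solution is an admissible motion. For all $t\geq0$,
\begin{align}
D_j(\bx(t),t)&\geq\tfrac12\max\{d_j(t),\,s(t)\rho(t)\}>0\quad\text{for every face }j,\label{eq:clear}\\
\max_{k\leq n}\nrm{e^{(k)}(t)}&\leq R\sigma_0\ee^{-\vartheta t},\label{eq:track}
\end{align}
and $\nrm{\nu-\nu^*}\leq C'\sigma_0\ee^{-\vartheta t}$, where $C'$ depends only on the plant and on $\bar Y$. The gain $1/\ell$ is bounded if $\inf_t r(t)>0$. If $u_{\min}<0<u_{\max}$ and the margins of the actuator faces have a positive lower bound, then the APIR command $u_c$ is bounded as well.
\end{theorem}

Condition (I1) defines a nonempty open set of initial states, even if faces are touched at $t=0$. If no face is touched at $t=0$, then (I2) with a small $\rho_0$ gives a neighborhood of $\bx^*(0)$. Neither set depends on the future margins.

\begin{proof}
In the error coordinates the closed loop is linear with continuous coefficients, so its solution exists on $[0,\infty)$. Put $\Delta=\abs{\Theta(0)-\mathbf{c}(0)}$. Under either initial condition, $\Delta\leq2C$ and $\abs{\Theta(0)}\leq3C$.

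\emph{Step 1: Convergence.} Let $S$ be the maximum of $\abs{\Theta}$ on an interval $[0,t]$. Variation of constants in \eqref{eq:Theta} gives
\[
S\leq3KC+2K(C+n\epsilon S)\leq5KC+S/2 .
\]
Hence $\abs{\Theta}\leq R$ for all time, and \eqref{eq:theta} gives $\nrm{\theta_{n+1}}\leq3^{n+1}R$.

The function $\sigma=s/\ell^{\,n+1}$ satisfies $d\ln\sigma/d\tau=-1-(n+1)\dot\ell\leq-1/2$. Since $\tau\geq t/\epsilon$, we get $\sigma\leq\sigma_0\ee^{-\vartheta t}$. Since $\ell\leq1$, we have $\nrm{e^{(k)}}\leq\sigma\nrm{\theta_k}$ for $k\leq n+1$, which proves \eqref{eq:track}. By \eqref{eq:flat}, $\bx$ and $\nu$ are smooth functions of $(y,\ldots,y^{(n+1)})$. They are therefore bounded, and the estimate on $\nu-\nu^*$ follows. As $R\sigma_0\leq1$, the expansion \eqref{eq:exp} applies at all times.

\emph{Step 2: Alignment with $c$.} Fix $t$ and write $\tau=\tau(t)$. For $a\in[0,\tau]$, let $t_a$ be the time with $\tau(t_a)=\tau-a$. By \eqref{eq:Theta} and \eqref{eq:equil},
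\[
\Theta(t)-\mathbf{c}(t)=\ee^{A\tau}\bigl[\Theta(0)-\mathbf{c}(t)\bigr]+\int_0^{\tau}\ee^{Aa}\Bigl[B\bigl(c(t_a)-c(t)\bigr)+\dot\ell(t_a)N\Theta(t_a)\Bigr]da .
\]
Using \eqref{eq:scale1}, \eqref{eq:scale2}, and $\epsilon\leq1/4$, we obtain
\begin{align}
\abs{\Theta(t)-\mathbf{c}(t)}&\leq K\Delta\ee^{-\tau/2}+K\epsilon\rho(t)\Bigl[\ee^{-\tau/2}(1+\tau\ee^{\tau/4})+\int_0^{\infty}\ee^{-a/2}\bigl(1+a\ee^{a/4}+nR\ee^{a/4}\bigr)da\Bigr]\nonumber\\
&\leq K\Delta\ee^{-\tau/2}+K(21+4nR)\,\epsilon\rho(t).\label{eq:align}
\end{align}
Here the first term in the bracket is at most $3$, and the integral equals $18+4nR$.

\emph{Step 3: Admissibility.} Fix a face $j$ and put $\alpha_j=s/\ell^{\,k_j}$, so that $s\leq\alpha_j\leq\sigma_0\leq1/2$. We have $(-1)^{k_j}e^{(k_j)}=\alpha_j\theta_{k_j}$. The right side of \eqref{eq:exp} is at most $CnR\ell\alpha_j\leq CnR\epsilon\rho\,\alpha_j$. Since $R\geq10$, \eqref{eq:par} gives
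\[
C\bigl[K(21+4nR)+nR\bigr]\epsilon\leq8nCKR\,\epsilon\leq\tfrac14 .
\]
Combining \eqref{eq:exp} with \eqref{eq:align}, and then using $d_j\geq0$ and $d_j+g_j^{\top}c\geq r\geq\rho$, yields
\begin{align}
D_j&\geq(1-\alpha_j)d_j+\alpha_j\Bigl[d_j+g_j^{\top}c-\tfrac14\rho-CK\Delta\ee^{-\tau/2}\Bigr]\nonumber\\
&\geq\tfrac12d_j+\alpha_j\Bigl[\tfrac34\rho-CK\Delta\ee^{-\tau/2}\Bigr].\label{eq:D}
\end{align}
By \eqref{eq:scale2}, $\rho\geq\rho_0\ee^{-\tau/4}$. Hence the last bracket is at least $\rho/2$, and \eqref{eq:clear} holds, whenever
\begin{equation}\label{eq:late}
4CK\Delta\,\ee^{-\tau/4}\leq\rho_0 .
\end{equation}

Under (I1), \eqref{eq:late} holds at all times. Under (I2), it holds for $\tau\geq\tau_1\coloneqq4\ln(8C^2K/\rho_0)$, and $\tau_1\leq32C^2K/h_0$ because $\rho_0\geq h_0$. For $\tau\leq\tau_1$ we therefore have
\[
t\leq\ell_0\tau_1\leq32C^2K\epsilon h_0\leq h_0,\qquad d_j(t)\geq2\rho_0-\omega_0(h_0)\geq\rho_0 .
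\]
On this interval, \eqref{eq:exp} and \eqref{eq:track} give $D_j\geq d_j-(n+1)CR\sigma_0\geq d_j-\rho_0/2\geq d_j/2$. Since $d_j\geq\rho_0\geq s\rho$, this is again \eqref{eq:clear}.

\emph{Step 4: Gain and command.} If $\inf r>0$, then \eqref{eq:scale1} bounds $h$, and hence $\ell$, away from zero. If the actuator margins are at least $2\delta>0$, then \eqref{eq:clear} keeps $u$ at distance at least $\delta$ from the actuator faces. With $\bar u=\sup\nrm{u}$, this gives $\abs{u_l/b_l}\leq\bar u/(\bar u+\delta)<1$ in \eqref{eq:apir}. Hence $\mathcal{G}^{-1}$ and $u_c$ are bounded.
\end{proof}

\begin{remark}
The actuator margin in the last claim concerns only the internal signal $u_c$. The physical input and its rate stay bounded even when the zero-error input slides along an actuator bound. The constants in \eqref{eq:par} are conservative, and the sets (I1) and (I2) are small. Corollary~\ref{cor:apc} and Proposition~\ref{prop:domain} enlarge them. We claim no robustness to persistent disturbances, since the clearance of any convergent motion tends to zero along recurring contacts.
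\end{remark}

We next compare with \cite[Th.~4]{kumar26}, of which we use the following. Its hypotheses include bounded state envelopes, an output margin $\varepsilon_y>0$, actuator bounds that stay away from zero, and an APC-compatible level $\bar c$ of a Lyapunov function $\mathcal{W}$ that vanishes on the zero-error motion. Compatibility makes the margins of $x_2^*,\ldots,x_n^*$ at least a fixed fraction of the envelope widths. Every closed-loop solution with $\mathcal{W}(0)<\bar c$ is admissible, has $u$ and $u_c$ in fixed compact sets, and satisfies $\nrm{e(t)}\leq C_0\sqrt{\bar c}\,\ee^{-\vartheta_0t}$ with fixed $C_0,\vartheta_0>0$. Its input satisfies $\bar\zeta u_{\min}\leq u\leq\bar su_{\max}$ for some $\bar\zeta,\bar s\in(0,1)$.

We also use the Landau--Kolmogorov inequality on a half-line \cite[Ch.~I]{mpf91}. If $e$ is bounded and $e^{(n)}$ is Lipschitz, then, with all suprema taken over $[t,\infty)$ and a constant $L_n$ depending only on $n$,
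\begin{equation}\label{eq:lk}
\sup\nrm{e^{(k)}}\leq L_n\bigl(\sup\nrm{e}\bigr)^{1-\frac{k}{n+1}}\bigl(\operatorname{ess\,sup}\nrm{e^{(n+1)}}\bigr)^{\frac{k}{n+1}},\qquad1\leq k\leq n .
\end{equation}

\begin{corollary}[All APC-compatible initial states]\label{cor:apc}
Let the bounds and the level $\bar c$ satisfy the hypotheses of \cite[Th.~4]{kumar26} in place of Assumption~\ref{ass:bounds}, and let the widths of the state envelopes have a positive lower bound. For every $\vartheta>0$ and every modulus $\omega_0$, there is $T<\infty$ with the following property. After time $T$, either leave the bounds unchanged or continue them in any way that is contact-compatible and satisfies Assumption~\ref{ass:bounds} on $[T,\infty)$. Then the law of \cite{kumar26} on $[0,T)$, followed by \eqref{eq:h}--\eqref{eq:law}, solves Problem~\ref{prob} from every initial state with $\mathcal{W}(0)<\bar c$. For unchanged bounds, the second law is run with constant lower bounds in place of the margins, and $u_c$ is bounded.
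\end{corollary}

\begin{proof}
Apply the quoted facts to the zero-error motion. They show that all the original margins are at least some $\underline d>0$. Take $\rho_0=\min\{1,\underline d/2\}$, and choose $\epsilon$ and $\sigma_0$ by \eqref{eq:par}. This fixes $s_0$ independently of $T$.

Under the law of \cite{kumar26}, $e^{(n+1)}$ is bounded and $e\to0$, both uniformly over the initial states with $\mathcal{W}(0)<\bar c$. By \eqref{eq:lk}, there is a common $T$ with $\max_{k\leq n}\nrm{e^{(k)}(T)}\leq s_0$. That law is causal, so the solution on $[0,T]$ does not depend on the continuation. Moreover, $r(T)\geq F_T(0)\geq\underline d\geq2\rho_0$. Theorem~\ref{thm:main} now applies from time $T$ with (I2). For unchanged bounds, apply it to the smaller boxes given by $d_j\equiv\underline d$. The input then stays at distance at least $\underline d/2$ from the true actuator faces, so Step~4 bounds $u_c$.
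\end{proof}

\subsection{Sharpness of the Conditions}
We first show that an incompatible configuration can be continued so that tracking at large rates is impossible, even with full knowledge of the future.

\begin{proposition}[Necessity of contact compatibility]\label{prop:sharp}
Suppose that contact compatibility fails at $t_0$. Continue the bounds by $d_j(t)=d_j(t_0)$ for $t\geq t_0$, which preserves Assumption~\ref{ass:bounds}.
\begin{enumerate}
\item If all $f_i$ and $G_i$ are constant, no admissible motion has $e(t)\to0$.
\item If $m=1$, no admissible motion has $e(t)=O(\ee^{-\vartheta t})$ with $\vartheta>(n+1)(1+2C^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider an admissible motion with $e\to0$. By \eqref{eq:lk}, $e^{(k)}\to0$ for $k\leq n$, so $D_j\to d_j(t_0)$. Hence (C1) holds at $t_0$, and it is (C2) that fails.

1) The vectors $g_j$ are constant. For each touched face, Lemma~\ref{lem:exp} gives $(-1)^{k_j}g_j^{\top}e^{(k_j)}>0$ on $[t_0,\infty)$. A function that has a negative derivative and tends to zero is positive. Applying this $k_j$ times gives $g_j^{\top}e>0$. Thus $\theta=e(t_0)$ satisfies (C2), a contradiction.

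2) Each $g_j$ is continuous and nonzero, so its sign is constant. The failure of (C2) provides touched faces $j$ and $j'$ with $g_j>0>g_{j'}$. Let their orders be $a$ and $b$, and put $\lambda=\vartheta/(n+1)$. By \eqref{eq:lk}, $e^{(k)}=O(\ee^{-\lambda t})$ for $k\leq n$. We work on a half-line $[t_1,\infty)$, with $t_1\geq t_0$, on which \eqref{eq:exp} applies.

Define $(Jv)(t)=\int_t^{\infty}v$, $p=(-1)^ae^{(a)}$, and $q=-(-1)^be^{(b)}$. Then $J^ap=e$ and $J^bq=-e$. Write $p_-$ and $q_-$ for the negative parts. Since $D_j>0=d_j$ and $\abs{g_j}\geq1/C$, \eqref{eq:exp} gives
\[
p_-\leq C^2\sum_{k<a}\abs{e^{(k)}}\leq C^2\sum_{i=1}^{n}J^i\abs{p},
\]
and in the same way $q_-\leq C^2\sum_{i=1}^{n}J^i\abs{q}$. Let $E=J^a\abs{p}+J^b\abs{q}$. Because $J^ap+J^bq=0$,
\[
E=2J^ap_-+2J^bq_-\leq2C^2\sum_{i=1}^{n}J^iE .
\]
The number $M=\sup_{t\geq t_1}\ee^{\lambda t}E(t)$ is finite, and the last inequality gives $M\leq2C^2M/(\lambda-1)$. Since $\lambda>1+2C^2$, we get $M=0$. As $\abs{e}\leq E$, the error vanishes on $[t_1,\infty)$. Hence $D_j=d_j=0$ there, which contradicts admissibility.
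\end{proof}

\begin{remark}
For these plants, contact compatibility is thus the weakest condition on the current margins that guarantees every rate. The proposition does not exclude slower convergence when $m=1$, nor the passage of a brief incompatibility that is known in advance. We do not claim necessity for other multi-input plants.
\end{remark}

\begin{remark}
Knowledge of a modulus cannot be dropped either. Let the upper face of the first output component have margin $0$ at $t_0$, and let all other margins be $1$. An admissible causal law then has $e_1(t_0)<0$. While all margins stay at most $1$, admissibility gives a fixed bound $\abs{\dot e_1}\leq L$. Now exchange the two margins of that component linearly, in a time shorter than $\abs{e_1(t_0)}/L$. These bounds are Lipschitz and contact-compatible, but $e_1$ cannot become positive in time.
\end{remark}

We finally turn to the initial states. Fix a reference that is known in advance, a modulus $\omega_0$, and initial margins $d_j^0>0$. Let $\mathcal{E}$ be the family of all contact-compatible bounds with this modulus and these initial margins. Every member satisfies
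\[
d_j(t)\geq\underline d_j(t)\coloneqq\max\{d_j^0-\omega_0(t),\,0\}.
\]
For a motion $\bx$, put $w_j\coloneqq\underline d_j+\mathbf{n}_j^{\top}(x_{k_j+1}-x^*_{k_j+1})$. All the $\underline d_j$ vanish after a finite time, and from then on the inequalities $w_j\geq0$ force $\bx=\bx^*$. Finding a motion that satisfies them is therefore a finite-horizon reachability problem.

\begin{proposition}[Initial states without preview of the bounds]\label{prop:domain}
Let $m=1$, or let all $G_i$ be constant. Fix an initial state $\bx_0$ and a rate limit $\bar\nu$.
\begin{enumerate}
\item Suppose that some motion from $\bx_0$ with $\nrm{\nu}\leq\bar\nu$ has $w_j\geq0$ for all $j$ and $t$, with $w_j>0$ wherever $\underline d_j>0$. Then, for every $\vartheta>0$ and $\bar\nu'>\bar\nu$, one law that is causal in the bounds solves Problem~\ref{prob} from $\bx_0$ for every member of $\mathcal{E}$, with $\nrm{\nu}\leq\bar\nu'$.
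\item Conversely, suppose that every member of $\mathcal{E}$ has an admissible motion from $\bx_0$ with $\nrm{\nu}\leq\bar\nu$. Then some motion from $\bx_0$ with $\nrm{\nu}\leq\bar\nu$ has $w_j\geq0$ for all $j$ and $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Use the output of the given motion as a new reference. It satisfies Assumption~\ref{ass:ref} and equals $y_d$ after a finite time. For a member of $\mathcal{E}$, the new margins are
\[
\tilde d_j=(d_j-\underline d_j)+w_j\geq0 .
\]
They differ from $d_j$ by fixed Lipschitz functions, so they have a known modulus. If $\tilde d_j(t)=0$, then $w_j(t)=0$, hence $\underline d_j(t)=0$, and hence $d_j(t)=0$. Thus the new reference touches only faces that $y_d$ touches. When $m=1$ or the $G_i$ are constant, the directions of the $g_j$ do not depend on the reference, so (C2) carries over.

The initial error relative to the new reference is zero, and $\tilde d_j(0)=w_j(0)>0$. Theorem~\ref{thm:main} therefore applies with (I2), with the same parameters for all members of $\mathcal{E}$. It remains to take $\sigma_0\leq(\bar\nu'-\bar\nu)/C'$.

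2) For $0<\delta<\min_jd_j^0$, the margins $\max\{\underline d_j,\delta\}$ are positive and have modulus $\omega_0$, so they define a member of $\mathcal{E}$. Its admissible motion satisfies $w_j>-\delta$. These motions are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, they converge locally uniformly along a sequence $\delta\to0$. The limit is a motion from $\bx_0$ with $\nrm{\nu}\leq\bar\nu$ and $w_j\geq0$.
\end{proof}

\section{Illustrative Examples}
The examples in this section are analytic. We first consider
\[
\dot x_1=x_1^2+x_2,\qquad\dot x_2=x_1x_2+u,\qquad y_d=\sin t,
\]
for which $x_2^*=\cos t-\sin^2t$ and $u^*=-(3+\cos t)\sin t\cos t$. Let $\beta:[0,\infty)\to[0,1]$ be any function with a known modulus, and take
\[
\mathbb{X}_1=(y_d-\beta,\;y_d+1-\beta),\qquad\mathbb{X}_2=(x_2^*-1+\beta,\;x_2^*+\beta),\qquad\mathbb{X}_3=(-3,3).
\]
Whenever $\beta$ equals $0$ or $1$, the zero-error motion touches both state envelopes at once. This may happen on intervals or on a Cantor set, and $\beta$ need not be differentiable. A single such time rules out \cite[Th.~4]{kumar26}.

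The two state faces with margin $\beta$ have $g_j=1$, and the two with margin $1-\beta$ have $g_j=-1$. The actuator margins are at least $1$, since $\abs{u^*}\leq2$. The bounds are therefore contact-compatible, and \eqref{eq:qp} gives $c=\frac12-\beta$ and $r=\frac12-c^2\geq\frac14$. With $\rho_0\leq1/12$, the time constant $\ell$ does not change, and the closed loop is
\[
\Bigl(\ell\frac{d}{dt}+2\Bigr)^3e=s_0\,\ee^{-t/\ell}\Bigl(\frac12-\beta(t)\Bigr).
\]
By Theorem~\ref{thm:main}, every solution starting in (I1) is admissible, converges at the prescribed rate, and has a bounded APIR command.

We next reflect the second envelope, so that $\mathbb{X}_2=(x_2^*-\beta,\;x_2^*+1-\beta)$, and let $\beta=0$ on $[t_0,\infty)$. The widths are unchanged and (C1) still holds, but (C2) fails. Admissibility now requires $e>0$ and $x_2>x_2^*$, so
\[
\dot e=(e+2\sin t)e+(x_2-x_2^*)>2e\sin t .
\]
Hence $e(t)\geq\ee^{-4}e(t_0)$, and no admissible motion converges. The outcome is decided by the signs in \eqref{eq:g}.

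Finally, consider the two-input plant simulated in \cite{kumar26}, where $n=m=2$ and
\[
G_1=\begin{bmatrix}1.2+0.1x_{1,1}^2&0.2\\-0.1&1\end{bmatrix}.
\]
No entry of $G_1^{-1}$ vanishes. The vectors $g_j$ of any two state faces that are not opposite to each other are therefore linearly independent. Suppose that the boxes are nonempty, (C1) holds, and the actuator margins are positive. By Remark~\ref{rem:cases}, the zero-error motion may then touch any two state faces at a time.

\section{Conclusions}
For known block strict-feedback systems, exponential tracking inside open moving boxes needs neither margins nor differentiable bounds. Given a modulus of continuity, a pointwise half-space condition on the touched faces lets a causal law attain any rate from an open set of initial states. When the envelope widths are bounded below, one switch extends this to all APC-compatible initial states. The condition is the weakest of its kind for single-input plants and for plants with constant coefficients. The exact condition for general multi-input plants, and the best rate under a persistent incompatible contact, are not settled here.

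\begin{thebibliography}{99}
\bibitem{kumar26} S. Kumar, L. Gopikannan, S. R. Kumar, and A. Sinha, ``Admissibility-preserving control for block strict-feedback systems under time-varying asymmetric actuator and state constraints,'' arXiv:2611.17397, 2026.
\bibitem{tee09} K. P. Tee, S. S. Ge, and E. H. Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol. 45, 2009.
\bibitem{tee11} K. P. Tee, B. Ren, and S. S. Ge, ``Control of nonlinear systems with time-varying output constraints,'' \emph{Automatica}, vol. 47, 2011.
\bibitem{zhao19} K. Zhao and Y. Song, ``Removing the feasibility conditions imposed on tracking control designs for state-constrained strict-feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{berger24} T. Berger, ``Input-constrained funnel control of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 69, 2024.
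\bibitem{mehdifar25} F. Mehdifar, C. P. Bechlioulis, and D. V. Dimarogonas, ``Robust closed-form control for MIMO nonlinear systems under generalized conflicting time-varying hard and soft constraints,'' arXiv:2510.11393, 2025.
\bibitem{ni26} J. Ni, X. Huang, G. A. Rovithakis, and Y. Yan, ``Low-complexity control under input saturation and performance constraints: A bidirectional modification scheme,'' arXiv:2609.00827, 2026.
\bibitem{xiao22} W. Xiao and C. Belta, ``High-order control barrier functions,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.
\bibitem{garone17} E. Garone, S. Di Cairano, and I. Kolmanovsky, ``Reference and command governors for systems with constraints: A survey on theory and applications,'' \emph{Automatica}, vol. 75, 2017.
\bibitem{yoon26} J. Yoon, H. Hussain, and A. M. Annaswamy, ``Feasibility of simultaneous input-output constraints for tracking in a class of LTI systems: Part I,'' arXiv:2610.02151, 2026.
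\bibitem{krstic06} M. Krstic and M. Bement, ``Nonovershooting control of strict-feedback nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 51, 2006.
\bibitem{abel24} I. Abel, D. Steeves, M. Krsti\'c, and M. Jankovi\'c, ``Prescribed-time safety design for strict-feedback nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 69, 2024.
\bibitem{soner86} H. M. Soner, ``Optimal control with state-space constraint I,'' \emph{SIAM J. Control Optim.}, vol. 24, 1986.
\bibitem{colombo22} G. Colombo, N. T. Khalil, and F. Rampazzo, ``State constraints, higher order inward pointing conditions, and neighboring feasible trajectories,'' \emph{SIAM J. Control Optim.}, vol. 60, 2022.
\bibitem{mf67} O. L. Mangasarian and S. Fromovitz, ``The Fritz John necessary optimality conditions in the presence of equality and inequality constraints,'' \emph{J. Math. Anal. Appl.}, vol. 17, 1967.
\bibitem{williamson56} R. E. Williamson, ``Multiply monotone functions and their Laplace transforms,'' \emph{Duke Math. J.}, vol. 23, 1956.
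\bibitem{praly03} L. Praly, ``Asymptotic stabilization via output feedback for lower triangular systems with output dependent incremental rate,'' \emph{IEEE Trans. Autom. Control}, vol. 48, 2003.
\bibitem{song17} Y. Song, Y. Wang, J. Holloway, and M. Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol. 83, 2017.
\bibitem{mpf91} D. S. Mitrinovi\'c, J. E. Pe\v{c}ari\'c, and A. M. Fink, \emph{Inequalities Involving Functions and Their Integrals and Derivatives}. Dordrecht: Kluwer, 1991.
\end{thebibliography}
\end{document}
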